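# Iteration-complexity bounds without condition numbers for the MTY predictor-corrector algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm on a strictly feasible linear program with constraint matrix $A\in\Re^{m\times n}$, started near the central path. Monteiro and Tsuchiya bounded its iteration count in terms of a condition number of $A$. We show that the number of real parameters in $A$ can replace its conditioning. Suppose that $k$ is fixed and the entries of $A$ lie in $\{0,\pm1,\pm\theta_1,\dots,\pm\theta_k\}$. Then, for arbitrary real $\theta_i$, right-hand side and objective, the duality gap falls from $n\mu_0$ to $n\eta$ in $\tilde{\mathcal O}(n^{k+3})\log\log(\mu_0/\eta)+\tilde{\mathcal O}(n^{k+3.5})$ iterations. Some instances require $\Omega(n^k\log\log(\mu_0/\eta))$ iterations. The upper bound extends to entries that are integer polynomials in $\theta$, with additional factors for their degree and coefficient size. For unrestricted real data, we prove that each successive squaring of the relative gap involves at most eight iterates, with at most $\mathcal O(mn\log n)$ exceptions. We also prove a conjecture of Monteiro and Tsuchiya for methods that stay in a wide neighborhood, and we show that their $\log\log$ term cannot be removed.

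**Key words.** interior-point algorithms, predictor-corrector, central path, scale-invariance, quadratic convergence, linear programming

**AMS subject classifications.** 65K05, 68Q25, 90C05, 90C51, 90C60

## 1. Introduction

Let $A\in\Re^{m\times n}$, $b\in\Re^m$ and $c\in\Re^n$. We are concerned with the linear programming (LP) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{1.1}$$

Tardos [13] solved (1.1) with a number of arithmetic operations that depends only on the encoding length of $A$. Vavasis and Ye [14] obtained an interior-point counterpart, using layered least squares (LLS) steps and the condition number $\bar\chi_A$.

Monteiro and Tsuchiya [9] showed that much of this behavior is already present in the unmodified MTY P-C algorithm [8]. It reduces the duality gap from $n\mu_0$ to $n\eta$ in

$$\mathcal O\big(\min\{n^2\log\log(\mu_0/\eta),\ \log(\mu_0/\eta)\}+n^{3.5}\log(\bar\chi_A^*+n)\big) \tag{1.2}$$

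iterations, where $\bar\chi_A^*$ is the infimum of $\bar\chi$ over all positive column scalings of $A$. They later bounded the curvature integral of the central path by the last term of (1.2) [10]. Dadush, Huiberts, Natura and Végh [5] gave a scaling-invariant LLS method with $\mathcal O(n^{2.5}\log n\log(\bar\chi_A^*+n))$ iterations.

Some dependence on $A$ is unavoidable. Allamigeon, Benchimol, Gaubert and Joswig [2] constructed central paths with exponentially many turns, and exponential examples exist even among Markov decision processes [17]. The recent strongly polynomial algorithms for general LP (see [18] and its references) therefore leave open which matrices are easy for path-following methods.

Allamigeon, Dadush, Loho, Natura and Végh [3] gave a method that is nearly optimal on each instance, as measured by straight line complexity. This complexity is polynomial when $A$ has at most two nonzeros in each row or in each column [6], although $\bar\chi_A^*$ is unbounded on that class.

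In this paper we replace the *range* of the subdeterminant ratios of $A$, which is what $\log\bar\chi_A^*$ controls, by the *number of orders of magnitude* that they occupy. This number can be bounded by counting, with no estimate of how small a subdeterminant may be. There are three main consequences.

1. **Few parameters.** If the entries of $A$ are integer polynomials in a fixed number $k$ of real parameters, the MTY P-C algorithm has a bound of the form (1.2) that is uniform over all parameter values. It is polynomial in $n$, the degree and the coefficient length. No sparsity is required, and the algorithm does not need to know the parametrization. When the entries are $0$, $\pm1$ or plus or minus a parameter, the optimal exponent of $n$ is $k+\mathcal O(1)$.

2. **A dichotomy.** Fix a set $\Theta=-\Theta$ of reals containing $0$ and $1$. The central paths of all problems with matrix entries in $\Theta$ can be followed, in a wide neighborhood, by polynomially many line segments if and only if $\Theta$ is finite.

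3. **Arbitrary data.** On every strictly feasible LP, the algorithm converges quadratically on all but $\mathcal O(mn\log n)$ of the ranges over which the relative gap is squared. This count is tight up to the logarithm when $m=2n/3$.

The analysis also addresses two questions in [9, section 6]. It was conjectured there that (1.2) holds for every primal-dual method whose gap reduction satisfies the estimate known for the MTY P-C algorithm. We prove this for feasible methods that stay in a fixed wide neighborhood. It was also asked whether finite termination removes the $\log\log$ term. We show that it does not.

Our main tool is an explicit list of the gap values near which the central path can turn (Proposition 3.2). Its proof uses neither crossover events nor LLS directions.

Several ingredients come from earlier work. The determinantal formula for weighted projections is classical [4]. Ratios indexed by pairs of variables were introduced in [5], and circuits were used to locate breakpoints in [6]. Lemma 3.3 is a form of a lemma of Goemans (see [11]). Our main lower-bound construction adapts the one in [2]. Adler and Beling [1] used a different arithmetic restriction, bounded algebraic degree, to obtain polynomial algorithms for real data.

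Section 2 describes the algorithm and states the results. Section 3 develops the tools, and sections 4 and 5 prove the upper and lower bounds. Section 6 gives some implications, and section 7 contains concluding remarks.

All logarithms are to base 2. Products and powers of vectors are componentwise, $e$ is the vector of ones, and $A_I$ is the submatrix with column set $I$. We write $I+j$ for $I\cup\{j\}$. For $\rho\ne0$, the *magnitude* of $\rho$ is $\lfloor\log|\rho|\rfloor$. The symbol $\tilde{\mathcal O}$ hides constants that depend on $k$ and powers of the logarithm of its argument, with exponents that depend on $k$.

## 2. The algorithm and the main results

### 2.1. Neighborhoods and admissible algorithms

We assume throughout that $A$ has rank $m$, that $1\le m<n$, and that both problems in (1.1) are strictly feasible. For a strictly feasible $w=(x,y,s)$, put $\mu=x^Ts/n$ and $\delta=s^{1/2}x^{-1/2}$. The narrow and wide neighborhoods of the central path are the sets of strictly feasible points

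$$\mathcal N(\beta)=\{w:\|xs/\mu-e\|\le\beta\},\qquad \mathcal W(\gamma)=\{w: xs\ge\gamma\mu e\}.$$

The affine scaling direction $\Delta w$ solves $A\Delta x=0$, $A^T\Delta y+\Delta s=0$ and $s\Delta x+x\Delta s=-xs$. For $u>0$, the point $w(u)=w+(1-u)\Delta w$ has normalized gap $u\mu$, and

$$\frac{x(u)s(u)}{u\mu}=\frac{xs}{\mu}+\frac{(1-u)^2}{u}\,\frac{\Delta x\Delta s}{\mu}. \tag{2.1}$$

Fix $\beta\in(0,1/4]$. From a point of $\mathcal N(\beta)$, the MTY P-C algorithm follows $\Delta w$ as far as it can within $\mathcal N(2\beta)$. A centering step then returns to $\mathcal N(\beta)$ without changing the gap. By [9, Lemma 2.5], the iterates $w^\nu$ satisfy

$$\mu_{\nu+1}\le\min\Big\{1-\sqrt{\beta/n},\ \frac{\sqrt n\,\varepsilon(w^\nu)}{\beta}\Big\}\mu_\nu, \tag{2.2}$$

where

$$\varepsilon(w)=\mu^{-1/2}\max_i\min\{|\delta_i\Delta x_i|,\ |\delta_i^{-1}\Delta s_i|\}.$$

Fix also $\gamma\in(0,1)$. We call an algorithm *admissible* if its iterates lie in $\mathcal W(\gamma)$ and satisfy (2.2). It may stop at an optimal solution. The MTY P-C algorithm is admissible with $\gamma=1-\beta$. Constants in $\mathcal O(\cdot)$ may depend on $\beta$ and $\gamma$, and we assume $\mu_0/\eta\ge4$.

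We also use a measure that does not refer to an algorithm. For $0<\eta<\mu_0$, consider the least number of segments in a polygonal curve in $\mathcal W(1/2)$ that joins the central points with normalized gaps $\mu_0$ and $\eta$. Let $\ell(A,b,c)$ be the supremum of this number over $\eta$ and $\mu_0$.

### 2.2. The number of scales of a matrix

For $j\ne l$, let $\mathcal R_{jl}(A)$ be the set of ratios

$$|\det A_{I+j}|\,/\,|\det A_{I+l}|,$$

where $I$ ranges over the $(m-1)$-sets that avoid $j$ and $l$ and make both determinants nonzero. Let $\sigma(A)$ be the largest number of distinct magnitudes in any one set $\mathcal R_{jl}(A)$. Put $\sigma(A)=1$ if all these sets are empty.

Row operations do not change $\mathcal R_{jl}(A)$, and a column scaling multiplies it by a constant. So these operations change $\sigma(A)$ by at most a factor of 2.

Recall that $\bar\chi_A=\max\|A_I^{-1}A\|$, taken over all bases $I$ [9, Proposition 2.1]. Cramer's rule gives $\mathcal R_{jl}(A)\subseteq[1/\bar\chi_A,\bar\chi_A]$. Applying this to every column scaling shows that

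$$\text{the set }\log\mathcal R_{jl}(A)\text{ has diameter at most }2\log\bar\chi_A^*. \tag{2.26a}$$

Hence $\sigma(A)\le2\log\bar\chi_A^*+2$. There is no reverse inequality. The matrix with columns $(1,0)^T$, $(0,1)^T$, $(1,1)^T$, $(1,\theta)^T$ has $\sigma\le2$, whereas $\bar\chi^*\ge\theta^{1/2}$ for $\theta>1$.

### 2.3. Main results

**Theorem 2.1.** *An admissible algorithm reaches $\mu\le\eta$ in*

$$\mathcal O\big(\min\{n^2\sigma(A)\log\log(\mu_0/\eta),\ \log(\mu_0/\eta)\}+n^{2.5}\sigma(A)\log n\big)$$

*iterations. It also satisfies* (1.2), *with $n^{2.5}$ in place of $n^{3.5}$. Moreover, $\ell(A,b,c)=\mathcal O(n^{2.5}\sigma(A)\log n)$.*

**Theorem 2.2.** *Suppose that $A_{ij}=\varphi_{ij}(\theta)$ for some $\theta\in\Re^k$. Here each $\varphi_{ij}$ is an integer polynomial of degree at most $D$ whose coefficients have absolute sum at most $2^B$, with $D\ge1$ and $B\ge0$. Put $Z=(2mD)^km(B+1)$. Then there is an absolute constant $C$ such that*

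$$\sigma(A)\le C^{k+1}Z(\log 2Z)^{k+3}.$$

The bound does not involve $\theta$. Taking $D=1$ and $B=0$ gives the following.

**Corollary 2.3.** *Fix $k$, and let the entries of $A$ lie in $\{0,\pm1,\pm\theta_1,\dots,\pm\theta_k\}$ for arbitrary reals $\theta_i$. For all $b$ and $c$ satisfying our assumptions, an admissible algorithm needs at most*

$$\tilde{\mathcal O}(n^{k+3})\log\log(\mu_0/\eta)+\tilde{\mathcal O}(n^{k+3.5})$$

*iterations, and $\ell(A,b,c)=\tilde{\mathcal O}(n^{k+3.5})$.*

The next result puts no restriction on the entries. For an integer $h\ge0$, the $h$th *octave* is the set of $\mu$ with $2^h\le\log(\mu_0/\mu)<2^{h+1}$. Crossing an octave squares the relative gap $\mu/\mu_0$.

**Theorem 2.4.** *For every strictly feasible problem* (1.1) *and every admissible algorithm, all but $\mathcal O(mn\log n)$ octaves contain at most eight iterates.*

**Theorem 2.5.** *In* (a), (c) *and* (d), *the MTY P-C algorithm may start at any point of $\mathcal N(\beta)$ with a suitable prescribed gap.*

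(a) *Let $k\ge1$ and $n\ge12k$. There are problems with at most $n$ variables, matrix entries in $\{0,\pm1,\theta_1,\dots,\theta_k\}$, and arbitrarily large $\mu_0/\eta$, for which $\ell(A,b,c)\ge(n/12k)^k$ and the MTY P-C algorithm takes at least $\frac12(n/12k)^k\log\log(\mu_0/\eta)$ iterations.*

(b) *Let $\Theta=-\Theta$ be an infinite set of reals containing $0$ and $1$. For $n\ge12$, some problem with at most $n$ variables and matrix entries in $\Theta$ has $\ell(A,b,c)\ge2^{\lfloor n/6\rfloor-1}$.*

(c) *For all integers $h\ge2$ and $N$, there is a problem with $m=2h$ and $n=3h$ in which at least $h(h-1)$ octaves each contain more than $N$ MTY P-C iterates.*

(d) *There are a fixed $2\times4$ matrix $A$ and a fixed $b$ with the following property. For $c=(1,0,\epsilon,0)^T$ and $\epsilon\downarrow0$, the MTY P-C algorithm with the finite termination procedure of* [9] *takes at least $\log\log(1/\epsilon)-\mathcal O(1)$ iterations.*

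Corollary 2.3 and Theorem 2.5(b) together give the dichotomy stated in the introduction.

## 3. Basic tools

### 3.1. Products of entries of a projection

**Lemma 3.1.** *Let $\hat A\in\Re^{m\times n}$ have rank $m$, and put $Q=\hat A^T(\hat A\hat A^T)^{-1}\hat A$ and $P=I-Q$. For $j\ne l$, let $\psi$ be the maximum of $\min\{\rho,1/\rho\}$ over $\rho\in\mathcal R_{jl}(\hat A)$, or $0$ if this set is empty. Then $|Q_{ij}P_{il}|\le\psi$ for every $i$.*

*Proof.* The Cauchy–Binet formula gives

$$Q_{jl}\det(\hat A\hat A^T)=\sum_I\pm\det\hat A_{I+j}\det\hat A_{I+l},$$

where $I$ runs over the $(m-1)$-sets avoiding $j$ and $l$. Each term has absolute value at most $\psi\,[(\det\hat A_{I+j})^2+(\det\hat A_{I+l})^2]$. The sets $I+j$ and $I+l$ are all distinct, and the squares of all maximal minors sum to $\det(\hat A\hat A^T)$. Therefore $|Q_{jl}|\le\psi$. Diagonal entries of $P$ and $Q$ lie in $[0,1]$, so this settles the cases $i=j$ and $i=l$.

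Now let $i\notin\{j,l\}$, and multiply column $i$ by $\sqrt{1+z}$, where $z>-1$. This does not change $\mathcal R_{jl}(\hat A)$. Applying the bound just proved to the new matrix and using the Sherman–Morrison formula, we get

$$\Big|Q_{jl}-\frac{z}{1+zQ_{ii}}\,Q_{ij}Q_{il}\Big|\le\psi .$$

Since $0\le Q_{ii}\le1$, the factor $z/(1+zQ_{ii})$ takes every value in $(-1,1)$. Thus $|Q_{ij}Q_{il}|\le\psi$. Finally, $P_{il}=-Q_{il}$. ∎

### 3.2. Turning times

Fix a primal-dual optimal solution $(x^*,y^*,s^*)$. We call $-\log\mu$ the *time* of a point, and define the set of *turning times*

$$\mathcal T=\{-\log(x_j^*s_l^*\rho):\ x_j^*>0,\ s_l^*>0,\ \rho\in\mathcal R_{jl}(A)\}.$$

By complementarity, $j\ne l$, and at most $n^2/4$ pairs $(j,l)$ occur.

**Proposition 3.2.** *Let $0<\gamma\le1$ and $w\in\mathcal W(\gamma)$. Let $d$ be the distance from the time of $w$ to $\mathcal T$, with $d=\infty$ if $\mathcal T$ is empty. Then*

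$$\varepsilon(w)^2\le\frac{\|\Delta x\Delta s\|_\infty}{\mu}\le\frac{n^4}{\gamma^2}\,2^{-d}.$$

*Proof.* The first inequality follows from the definition of $\varepsilon(w)$.

For the second, let $\hat A=A\,\mathrm{Diag}(\delta)^{-1}$, with $P$ and $Q$ as in Lemma 3.1. Put $v=(xs)^{1/2}$, $\hat x=\delta x^*$ and $\hat s=\delta^{-1}s^*$. The equations defining $\Delta w$ give $\delta\Delta x=-Pv$ and $\delta^{-1}\Delta s=-Qv$. Also $v-\hat x\in\mathrm{Ker}\,\hat A$ and $v-\hat s\in\mathrm{Im}\,\hat A^T$. Hence

$$\Delta x_i\Delta s_i=(Q\hat x)_i(P\hat s)_i=\sum_{j,l}Q_{ij}P_{il}\,\hat x_j\hat s_l . \tag{3.1}$$

We have $v^T(\hat x+\hat s)=s^Tx^*+x^Ts^*=n\mu$ and $v\ge\sqrt{\gamma\mu}\,e$. It follows that

$$\sum_{j,l}\hat x_j\hat s_l\le\frac{n^2\mu}{4\gamma}. \tag{3.2}$$

Consider a nonzero term of (3.1). By Lemma 3.1, there is $\hat\rho\in\mathcal R_{jl}(\hat A)$ such that $|Q_{ij}P_{il}|\le\min\{\hat\rho,1/\hat\rho\}$. Write $\hat\rho=\rho\,\delta_l/\delta_j$ with $\rho\in\mathcal R_{jl}(A)$. The scaling cancels in the product

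$$\tau:=\hat x_j\hat s_l\hat\rho=x_j^*s_l^*\rho,$$

so $-\log\tau\in\mathcal T$. The term has absolute value at most $\min\{\tau,(\hat x_j\hat s_l)^2/\tau\}$.

By the definition of $d$, either $\tau\le2^{-d}\mu$ or $\tau\ge2^d\mu$. In the first case we use the first bound, and in the second case the second. Summing over $(j,l)$ and applying (3.2) gives

$$|\Delta x_i\Delta s_i|\le2^{-d}\mu\Big(\frac{n^2}{4}+\frac{n^4}{16\gamma^2}\Big)\le 2^{-d}\mu\,\frac{n^4}{\gamma^2}. \qquad∎$$

### 3.3. Counting magnitudes

**Lemma 3.3.** *Consider the integer polynomials in $k$ variables that have degree at most $D'$ and absolute coefficient sum at most $2^{B'}$, where $B'\ge0$. Put $R=\binom{D'+k}{k}$. At any point $\theta\in\Re^k$, their nonzero values have at most $8R(B'+\log3R)$ distinct magnitudes.*

*Proof.* Keep the magnitudes of the more frequent parity, say $q\ge1$ of them. For each, choose a polynomial with a positive value of that magnitude. When these values are sorted, each is more than twice its predecessor. Their $2^q$ subset sums are therefore distinct.

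Each subset sum is the value of a polynomial with $R$ integer coefficients in $[-q2^{B'},q2^{B'}]$. Thus $2^q\le(3q2^{B'})^R$. With $z=q/R$, this reads

$$z\le B'+\log3R+\log z.$$

Either $z<4$, or $\log z\le z/2$. In both cases $z\le4(B'+\log3R)$. There are at most $2q$ magnitudes in all. ∎

We also need to pass from products to quotients. For a finite nonempty set $S$ of integers, let $JS$ denote its $J$-fold sumset, with $0S=\{0\}$. The next lemma is a standard use of Ruzsa's triangle inequality [12].

**Lemma 3.4.** *For every integer $J\ge1$, we have $|S-S|\le|JS|^{1+1/J}$.*

*Proof.* The ratios $|(i+1)S|/|iS|$, for $0\le i<J$, have product $|JS|$. Choose $i$ for which this ratio is at most $|JS|^{1/J}$, and put $Y=iS$.

Fix one representation $a-a'$ of each element of $S-S$. The map $(a-a',y)\mapsto(a+y,a'+y)$ is injective from $(S-S)\times Y$ to $(S+Y)^2$. Hence $|S-S|\le|S+Y|^2/|Y|\le|JS|\cdot|JS|^{1/J}$. ∎

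## 4. Convergence analysis

Let $t_\nu$ be the time of the $\nu$th iterate of an admissible algorithm, and let $d_\nu$ be its distance to $\mathcal T$. Put

$$\bar d=4\log\frac{n^{2.5}}{\beta\gamma},$$

so that $4\le\bar d=\mathcal O(\log n)$. By (2.2) and Proposition 3.2,

$$t_{\nu+1}-t_\nu\ge\max\{\sqrt{\beta/n},\ d_\nu/2-\bar d/4\}. \tag{4.1}$$

In particular,

$$d_\nu\ge\bar d\quad\Longrightarrow\quad t_{\nu+1}-t_\nu\ge d_\nu/4\ge1. \tag{4.2}$$

**Lemma 4.1.** *Suppose that $\mathcal T$ is covered by $K\ge1$ closed intervals of total length $\Lambda$. Put $H=\log(\mu_0/\eta)$. Then an admissible algorithm reaches $\mu\le\eta$ in*

$$\mathcal O\big(\min\{K\log H,H\}+\sqrt n(\Lambda+K\log n)\big)$$

*iterations. Furthermore, $\ell(A,b,c)=\mathcal O(\sqrt n(\Lambda+K\log n))$.*

*Proof.* Let $U$ be the union of the intervals. We count the iterates with times in $[t_0,t_0+H)$.

The times within distance $\bar d$ of $U$ lie in $K$ intervals of total length at most $\Lambda+2K\bar d$. By (4.1), these contain at most $K+\sqrt{n/\beta}\,(\Lambda+2K\bar d)$ iterates.

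Each remaining iterate advances the time by at least 1, so there are at most $H+1$ of them. They lie in at most $K+1$ components of $[t_0,t_0+H)\setminus U$. In a component with endpoints $a<a'$, (4.2) gives

$$t_{\nu+1}-t_\nu\ge\max\big\{1,\ \tfrac14\min\{t_\nu-a,\ a'-t_\nu\}\big\}.$$

Thus $t_\nu-a$ grows geometrically in the first half of the component, and $a'-t_\nu$ shrinks geometrically in the second half. Every step has length at least 1. The component therefore contains $\mathcal O(\log H)$ of the remaining iterates. This proves the first assertion.

For the second, take a central point whose time is at distance $d$ from $\mathcal T$. We have $(1-u)^2/u\le\max\{u,1/u\}$. So (2.1) and Proposition 3.2, with $\gamma=1$, show that $w(u)\in\mathcal W(1/2)$ whenever $|\log u|\le d-4\log n-1$. The positivity of $x(u)$ and $s(u)$ follows by continuity from that of their products.

Apply this at the midpoint of each component of the given time range minus $U$. One segment then covers the component, apart from an interval of length $\mathcal O(\log n)$ at each end.

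What remains is a union of $\mathcal O(K)$ intervals of total length $\mathcal O(\Lambda+K\log n)$. Cover it with predictor segments starting at central points, using $\beta=1/4$. Each lies in $\mathcal W(1/2)$ and, by (2.2), covers a time of at least $1/(2\sqrt n)$.

Finally, the points of $\mathcal W(1/2)$ with a given gap form a convex set. After truncating overlaps, we may therefore join consecutive pieces, and the two prescribed endpoints, by one additional segment each. ∎

*Proof of Theorem 2.1.* The turning times belonging to one pair $(j,l)$ are covered by $\sigma(A)$ unit intervals. Apply Lemma 4.1 with $K=\Lambda=n^2\sigma(A)$ to obtain the first and last assertions.

By (2.26a), the same times are also covered by one interval of length $2\log\bar\chi_A^*$. Taking $K=n^2$ and $\Lambda=2n^2\log\bar\chi_A^*$ gives the second assertion. ∎

*Proof of Theorem 2.2.* Let $S$ be the set of magnitudes of the nonzero $m\times m$ minors of $A$. A quotient of numbers with magnitudes $a$ and $a'$ has magnitude $a-a'$ or $a-a'-1$. Hence $\sigma(A)\le2|S-S|$.

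Put $J=\lceil\log2Z\rceil$, and note that $\log m\le J$. A product of $J$ minors is the value at $\theta$ of an integer polynomial of degree at most $JmD$. Its absolute coefficient sum is at most $2^{B'}$, where

$$B'=Jm(B+\log m)\le J^2m(B+1).$$

In Lemma 3.3 we then have $R\le J^k(2mD)^k$ and $\log3R\le(k+3)J$. So these products have at most $8(k+4)J^{k+2}Z$ magnitudes.

The magnitude of a product of $J$ numbers exceeds the sum of their magnitudes by one of $0,\dots,J-1$. Therefore

$$|JS|\le8(k+4)J^{k+3}Z.$$

Since $J^{1/J}\le2$ and $Z^{1/J}\le2$, we get $|JS|^{1/J}\le8(k+4)2^{k+4}$. Lemma 3.4 now gives

$$\sigma(A)\le2^{k+11}(k+4)^2J^{k+3}Z,$$

which has the required form. ∎

For a general matrix the number of turning times may be exponential. The next proof shows that they nevertheless occupy few octaves.

*Proof of Theorem 2.4.* Call octave $h$ *occupied* if $t-t_0\in[2^h,2^{h+1})$ for some $t\in\mathcal T$. Choose $q$ occupied octaves whose indices have the same parity. From them take numbers $\tau_1<\dots<\tau_q$ of the form $t-t_0$. Then $\tau_1\ge1$ and $\tau_{i+1}>2\tau_i$, so any two subset sums of the $\tau_i$ differ by at least 1.

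Regard the entries of $A$, $x^*$ and $s^*$, together with $\mu_0$, as $k=mn+2n+1$ parameters. Each $\tau_i$ equals $\log|\varphi_i/\varphi_i'|$, where

$$\varphi_i=\mu_0\det A_{I+l},\qquad \varphi_i'=x_j^*s_l^*\det A_{I+j}$$

for suitable $I$, $j$ and $l$. These are integer polynomials in the parameters, of degree at most $m+2$ and absolute coefficient sum at most $m^m$.

For $F\subseteq\{1,\dots,q\}$, form the product $\prod_{i\in F}\varphi_i\prod_{i\notin F}\varphi_i'$. The logarithm of its absolute value is $\sum_{i\in F}\tau_i$ plus a constant independent of $F$. These $2^q$ products thus have distinct magnitudes. Lemma 3.3 gives

$$2^q\le8R\,(qm\log m+\log3R),\qquad R\le(q(m+2)+1)^k.$$

Hence $q=\mathcal O(k\log(qn))$, and so $q=\mathcal O(mn\log n)$. The same bound, up to a factor of 2, holds for the number of occupied octaves.

Discard the occupied octaves, their neighbors, and the octaves with $2^{h-1}<\bar d$. This discards $\mathcal O(mn\log n)$ octaves. In any other octave $h$, every iterate has $d_\nu\ge2^{h-1}\ge\bar d$. By (4.2), its step has length at least $2^{h-3}$. The octave is a half-open time interval of length $2^h$, so it contains at most eight iterates. ∎

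## 5. Lower bounds

In this section we shift time by a constant and write $t=-\log g$, where $g=n\mu$ is the duality gap.

### 5.1. Corners

Let $X_i(g)$ be the maximum of $x_i$ over the feasible points whose objective value is within $g$ of the optimum. This is the max central path of [3]. Every $w\in\mathcal W(1/2)$ with gap $g$ satisfies

$$\frac{X_i(g)}{4n}\le x_i\le X_i(g),\qquad \frac{g}{2nX_i(g)}\le s_i\le\frac{4ng}{X_i(g)}. \tag{5.1}$$

Indeed, $x_i\le X_i(g)$ by definition. A maximizer $\bar x$ satisfies $s_i\bar x_i\le s^T\bar x\le2g$. The other inequalities follow from this and $g/(2n)\le x_is_i\le g$.

Let $\kappa\ge1$ and $\omega=\log(4\kappa^2)$. We call $t^*=-\log g^*$ a *$\kappa$-corner* if there are a coordinate $z$ of $(x,s)$ and a number $a>0$ such that

$$\kappa^{-1}a\min\{1,g/g^*\}\le z\le\kappa a\min\{1,g/g^*\}$$

at every point of $\mathcal W(1/2)$ with time in $[t^*-\omega,t^*+\omega]$.

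**Lemma 5.1.** *Let $t^*$ be a $\kappa$-corner.*

(a) *No line segment in $\mathcal W(1/2)$ contains points of both times $t^*-\omega$ and $t^*+\omega$.*

(b) *If the MTY P-C algorithm starts at a time $t_0\le t^*$, then for every $V>0$ at least $\lfloor\log(1+V/\omega)\rfloor$ of its iterates have times in $(t^*,t^*+V]$.*

*Proof.* Along such a segment, $z$ would be a positive affine function of $g$. With $M=4\kappa^2$, interpolation would give

$$\frac a\kappa\le z(g^*)\le z(g^*/M)+\frac{z(Mg^*)}{M}\le\frac{2\kappa a}{M}=\frac{a}{2\kappa}.$$

This contradiction proves (a).

The right-hand side of (2.1) is unchanged when $u$ is replaced by $1/u$. Suppose the predictor step stays in $\mathcal N(2\beta)$ for $u\in[u_0,1]$. By continuity, its line then stays in $\mathcal N(2\beta)\subseteq\mathcal W(1/2)$ for $u\in[u_0,1/u_0]$. So the line used in iteration $\nu$ covers the times from $2t_\nu-t_{\nu+1}$ to $t_{\nu+1}$. If the step reaches an optimal solution, the line covers all times.

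Part (a) now yields

$$t_{\nu+1}-t^*<\max\{\omega,\ 2(t_\nu-t^*)+\omega\}.$$

By induction, the $i$th iterate after time $t^*$ has time less than $t^*+(2^i-1)\omega$. This proves (b). ∎

### 5.2. A folding construction

Let $f_1,\dots,f_r>0$ satisfy $f_j\ge2f_{j+1}$. Following the idea of [2], we minimize $p_0$ over nonnegative variables subject to

$$\begin{aligned}
&q_0\le1,\\
&z_j\le p_{j-1},\quad z_j\le q_{j-1} &&(j=1,\dots,r+1),\\
&p_j=2^{f_j}z_j,\quad q_j=p_{j-1}+q_{j-1} &&(j=1,\dots,r).
\end{aligned}\tag{5.2}$$

With slacks, there are $5r+6$ variables. The rows are independent, the problem is strictly feasible, and its optimal value is 0. Its optimal set is bounded, so the dual is strictly feasible too.

Below, we implement the equations $p_j=2^{f_j}z_j$ using auxiliary variables that are positive multiples of $z_j$. This preserves all these properties. Let $n'$ be the resulting number of variables, and put $\kappa=2^{r+2}n'$.

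**Lemma 5.2.** *If $f_r\ge\omega$, the $2^r$ times $t^*=\pm f_1\pm\dots\pm f_r$ are $\kappa$-corners. The intervals $[t^*-f_r,t^*+f_r]$ have disjoint interiors and lie in $[-2f_1,2f_1]$.*

*Proof.* Under the constraint $p_0\le g$, all the $p_j$, $q_j$ and $z_j$ attain their maxima simultaneously. Define $\tilde p_0=g$, $\tilde q_0=1$ and

$$\tilde p_j=2^{f_j}\min\{\tilde p_{j-1},\tilde q_{j-1}\},\qquad \tilde q_j=\max\{\tilde p_{j-1},\tilde q_{j-1}\}.$$

By induction, the maxima of $p_j$ and $q_j$ are between 1 and $2^j$ times $\tilde p_j$ and $\tilde q_j$, respectively. The functions $\log\tilde p_j$ and $\log\tilde q_j$ are piecewise linear in $t$, with slopes in $\{0,-1\}$.

Their difference $F_j=\log(\tilde q_j/\tilde p_j)$ satisfies $F_0(t)=t$ and $F_j=|F_{j-1}|-f_j$. We claim that $F_j(t)=\pm(t-t^*)$ on $[t^*-f_j,t^*+f_j]$, for each $t^*=\pm f_1\pm\dots\pm f_j$.

For $j=1$ this is clear. The step from $j$ to $j+1$ replaces each interval by two subintervals of radius $f_{j+1}$ with disjoint interiors. This is possible because $2f_{j+1}\le f_j$. The claim and the assertion about the intervals follow.

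On an interval of level $r$, the slope of $F_r$ is constant and equal to $\pm1$. So one of $\tilde p_r$ and $\tilde q_r$ is constant there, and the other is proportional to $g$. They agree at $t^*$. Their minimum therefore has the form $a\min\{1,g/g^*\}$. Now apply (5.1) to the coordinate $z_{r+1}$. ∎

By Lemma 5.1(a), a polygonal curve in $\mathcal W(1/2)$ from time $-2f_1$ to time $2f_1$ has a vertex at distance less than $\omega$ from each corner. Thus

$$\ell(A,b,c)\ge2^r. \tag{5.3}$$

### 5.3. Proof of Theorem 2.5

**(a)** Let $h$ be the largest integer with $6+3k2^h\le n$. Then $h\ge1$ and $2^h>n/(12k)$. Put $r=kh$ and $f_j=2^{r-j}f$, where $f$ is large. For $1\le l\le k$, define

$$\log\theta_l=2^{h(k-l)}f.$$

The multipliers $2^{f_j}$ are exactly the numbers $\theta_l^{2^i}$ with $0\le i<h$. Multiplication by $\theta_l^{2^i}$ can be implemented by a chain of $2^i$ equations of the form $\theta_lz-z'=0$, using $2^i-1$ auxiliary variables. The total number of variables is

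$$n'=6+k(2^h+4h-1)\le6+3k2^h\le n.$$

The bound on $\ell$ follows from (5.3).

Run the MTY P-C algorithm from time $-2f_1$ to time $2f_1$. Then $\log(\mu_0/\eta)=2^{r+1}f$. Lemmas 5.1(b) and 5.2 give at least $2^r\lfloor\log(1+f/\omega)\rfloor$ iterations. Since $\omega$ does not depend on $f$, this is at least $2^{r-1}\log\log(\mu_0/\eta)$ for all sufficiently large $f$.

**(b)** If $\Theta$ is unbounded, it directly supplies arbitrarily large multipliers. Otherwise it contains elements $\theta>\theta'$ with arbitrarily small difference. The equations

$$p-p'=0,\qquad \theta p-\theta'p'-z=0$$

then implement $p=z/(\theta-\theta')$ with one auxiliary variable.

In either case we can choose $f_r,f_{r-1},\dots,f_1$ in turn so that $f_r\ge\omega$ and $f_j\ge2f_{j+1}$. There are at most $6r+6$ variables. Take $r=\lfloor n/6\rfloor-1$ and use (5.3).

**(c)** Choose $1=b_1>b_2>\dots>b_h>0$. For $1\le i\le h$ and $1\le j<h$, choose $g_{ij}\in(b_{j+1},b_j)$. Put $a_{i1}=1$ and $a_{i,j+1}=a_{ij}g_{ij}/b_{j+1}$. Consider

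$$\min\Big\{\sum_jp_j:\ p_j+p_j'=b_j,\ \ q_i=\sum_ja_{ij}p_j,\ \ p,p',q\ge0\Big\}.$$

This problem has $m=2h$ and $n=3h$, and it satisfies our assumptions.

The maximum of $q_i$ at gap $g$ is between 1 and $h$ times $\max_ja_{ij}\min\{b_j,g\}$. The numbers $a_{ij}$ increase with $j$, while the numbers $a_{ij}b_j$ decrease. On $[b_{j+1},b_j]$, the last expression therefore equals $a_{ij}\max\{g,g_{ij}\}$.

By (5.1), the dual slack of $q_i$ is within a factor $2n^2$ of $a_{ij}^{-1}\min\{1,g/g_{ij}\}$ on this range. Hence $-\log g_{ij}$ is a $2n^2$-corner, provided it is at distance at least $\omega$ from the times $-\log b_j$ and $-\log b_{j+1}$.

Let the $h(h-1)$ times $-\log g_{ij}$ be distinct large powers of 2, with those for smaller $j$ coming first. Let $-\log b_{j+1}$ be $3/2$ times the largest power used for $j$. Start the algorithm at gap 1. Each corner is then at the beginning of its own octave. By Lemma 5.1(b), that octave contains more than $N$ iterates once the powers are large enough.

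**(d)** Take the constraints $x_1+x_2=1$ and $x_3+x_4=1$, and start at gap 1. Since $X_1(g)=\min\{1,g\}$, time 0 is a 16-corner.

The procedure of [9, section 2.4] guesses that $x_i^*=0$ exactly when $|\delta_i\Delta x_i|>|\delta_i^{-1}\Delta s_i|$. It succeeds only if all its guesses give the optimal partition. In particular, it must make this guess for $i=3$.

The two quantities inside the absolute values sum to $-\sqrt{x_3s_3}$. So success requires

$$|\delta_3\Delta x_3|>\tfrac12\sqrt{(1-\beta)\mu}.$$

On the other hand, $\delta\Delta x=-P\hat s$ as in the proof of Proposition 3.2. Here $s^*=c$ and $P$ is block diagonal. Since $x_3\le1$,

$$|\delta_3\Delta x_3|\le\frac{\epsilon}{\delta_3}=\frac{\epsilon x_3}{\sqrt{x_3s_3}}\le\frac{\epsilon}{\sqrt{(1-\beta)\mu}}.$$

The procedure therefore fails as long as $\mu\ge3\epsilon$. Apply Lemma 5.1(b) with $V=\log(1/(12\epsilon))$. ∎

## 6. Implications of the main results

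**The Turing machine model.** Suppose that the data are integers of total length $L$, and that a starting point in $\mathcal N(\beta)$ with $\mu_0\le2^{\mathcal O(L)}$ is given. An exact solution can be recovered by standard rounding once $\mu\le2^{-C'L}$, for a suitable constant $C'$ [15].

If the entries of $A$ take a fixed number $k$ of absolute values other than 0 and 1, Corollary 2.3 gives

$$\tilde{\mathcal O}(n^{k+3})\,(\sqrt n+\log L)$$

iterations. In [9], the lengths of $b$ and $c$ enter logarithmically, while the length of $A$ enters linearly. Here the $k$ numbers in $A$ also enter only through $\log L$. This applies, for example, to a $\{0,\pm1\}$ formulation with a fixed number of big-$M$ constants, however often they occur.

**Discounted Markov decision processes.** Consider a process with $m$ states and $n$ actions whose transition probabilities are multiples of $1/q$. After the rows are multiplied by $q$, the entries of its LP matrix are linear polynomials in the discount factor, with $B=\log2q$. Theorem 2.2 gives $\sigma(A)=\tilde{\mathcal O}(m^2\log2q)$.

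Thus $\ell(A,b,c)$ is polynomial in $n$ and $\log q$, uniformly over all costs and all real discount factors in $[0,1)$. For comparison, the interior-point bound of Ye [16] allows arbitrary transition probabilities but grows as the discount factor approaches 1.

**Repeated dynamics.** Consider a finite-horizon control problem with time-invariant linear dynamics, linear costs and bounds on the variables. If the state and input dimensions are fixed, the LP matrix has a bounded number of distinct entries. Under our feasibility assumptions, Corollary 2.3 gives a bound that is polynomial in the horizon, apart from the factor $\log\log(\mu_0/\eta)$. It holds uniformly over all systems of those dimensions.

## 7. Concluding remarks

Large or nearly cancelling entries do not by themselves produce a central path with superpolynomially many turns. If the matrix entries take only a bounded number of values, the number of turns is polynomial whatever those values are. For unrestricted matrices, the turns are confined to polynomially many octaves.

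These results have limits. Theorem 2.4 does not bound the work inside an exceptional octave, and Theorem 2.5 shows that the total work can be exponential in $n$. The constants and exponents in Corollary 2.3 grow with $k$, and the best exponent of $n$ multiplying $\log\log(\mu_0/\eta)$ is located only between $k$ and $k+3$. Our proof of the conjecture in [9] requires a wide neighborhood and does not cover iterates that become arbitrarily uncentered.
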